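# On the Optimal Number Format for Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many bits per parameter does a Bayesian network classifier (BNC) need if both the number format and the parameters may be chosen freely? We answer this question up to an additive constant. Consider $L$ features, a fixed number $K$ of classes, and a small fixed loss in classification rate (CR) on data generated by the network. The worst-case bit-width is then $\lfloor\log_2K\rfloor\log_2\log L+O(1)$. This is exponentially less than fixed-point numbers require. An optimal format stores each parameter as a sum of $\lfloor\log_2K\rfloor$ short floating-point numbers, and it works for all structures and all alphabet sizes. No format does better, even if it is tailored to the network and the parameters are retrained. Ordinary floating-point numbers are optimal for two and three classes, but need $\Omega(\log L)$ bits for four. For naive Bayes structures they remain optimal for every $K$, and the bit-width is $\log_2\log L+O(1)$. We also show that the additions performed during classification need only words of $O(\log\log L)$ bits.**

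***Index Terms*—Bayesian network classifiers, number formats, quantization, stochastic rounding, lower bounds**

## I. Introduction

Bayesian network classifiers (BNCs) [1] classify by looking up one number per feature and class, and adding. Their cost in hardware is therefore governed by the bit-width of these numbers.

Tschiatschek and Pernkopf [2] bounded the classification rate (CR) of BNCs whose log probabilities are rounded to fixed-point numbers. They found that three to four bits suffice on several datasets. However, their worst-case bound contains a factor that stays bounded only if the bit-width is at least about $\log_2L$, where $L$ is the number of features. They also raised the problem of analyzing optimal parameters of a given bit-width. Floating-point parameters [3], integer optimization [4] and quantization-aware training [5] have been studied experimentally. These works leave open which format is best and how many bits it needs.

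Two lines of theory are close to this question. First, approximating a threshold function on the uniform hypercube takes integer weights of order $\sqrt L$ [6], [7], which corresponds to $\frac12\log_2L$ fixed-point bits. Second, in a test between two distributions from $n$ i.i.d. samples, order $\log n$ quantization levels per sample preserve the sample complexity up to a constant factor, and this many can be necessary [8], [9]. The latter result is the closest precedent for a doubly logarithmic bit-width. Here we preserve the CR on the same input, allow arbitrary dependence between the features, and treat any number $K$ of classes.

We prove the following, for fixed $K$ and a small fixed loss in CR:

- The optimal bit-width over all number formats is $\lfloor\log_2K\rfloor\log_2\log L+O(1)$. The lower bound needs only two feature parents per node. For tree augmented network (TAN) structures, at least half of the leading term is necessary.
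- Floating-point numbers are optimal for $K\le3$. For $K\ge4$ they need $\Omega(\log L)$ bits.
- For naive Bayes (NB) structures the optimal bit-width is $\log_2\log L+O(1)$ for every $K$, and floating-point numbers attain it.
- Unbiased rounding with relative precision $\delta$ costs at most $(K-1)\delta^2/2$ in conditional log likelihood, whatever the size and structure of the network.

Section II fixes notation. Section III states the main theorem and proves the upper bounds, and Section IV proves the lower bounds. Section V concludes.

## II. Background

### A. Bayesian Network Classifiers

The class variable $C$ takes $K\ge2$ values and has no parents. The features $X_1,\dots,X_L$ have finite ranges and are numbered in topological order. Each has $C$ as a parent, and its other parents form the set $\Pi_i$. Thus

$$\mathrm P(c,\mathbf x)=\mathrm P(c)\prod_{i=1}^L\mathrm P(x_i\mid\mathbf x_{\Pi_i},c).\tag{1}$$

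The structure is NB if all $\Pi_i$ are empty, and TAN if all $|\Pi_i|\le1$.

Fixing the values of $X_i$ and $\Pi_i$ selects a *row* of table $i$, i.e. a vector of $K$ log probabilities indexed by the class. The prior is table $0$ and has one row. We write $w^i(\mathbf x)$ for the row of table $i$ selected by $\mathbf x$. Logarithms without a base are natural.

A *parameter set* replaces every row by an arbitrary real vector. As in [2], normalization is not required. The resulting classifier maximizes the score $\sum_{i=0}^L\hat w^i(\mathbf x)(c)$ and breaks ties in a fixed order. Its *loss* is the CR of the Bayes classifier minus its own CR, both measured under (1). If the data distribution is only within total variation distance $\tau$ of (1), the loss changes by at most $2\tau$.

### B. Number Formats

A *format* is a finite set $F\subset\mathbb R$, and its bit-width is $\log_2|F|$. A fixed-point format consists of consecutive integer multiples of some $q>0$, including zero. The floating-point format with $m$ mantissa bits is

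$$\Phi(m,r,q)=\{\pm qk2^t:\ k,t\in\mathbb Z,\ 0\le k<2^{m+1},\ 0\le t\le r\}.$$

It has at most $2^{m+1}(r+2)$ elements.

*Stochastic rounding* replaces a number $y$ in the range of $\Phi$ by one of its two neighbors in $\Phi$, so that the mean is $y$. The neighbors are at most $\max\{2^{-m}|y|,q\}$ apart. Randomized rounding of classifier weights is used in [10], and its effect on sums is analyzed in [11].

## III. Performance Bounds

### A. Setting

Let $B(L,K,\epsilon)$ be the least number such that every network with at most $L$ features and $K$ classes has a parameter set of loss at most $\epsilon$ in some format of at most this bit-width. The format may depend on the network. Define $B_{\rm NB}$ and $B_{\rm TAN}$ by restricting the structure. Throughout, $s=\lfloor\log_2K\rfloor$.

**Theorem 1** (Optimal Bit-Width). *For every $K\ge2$ there is $\epsilon_0>0$ such that, for fixed $0<\epsilon\le\epsilon_0$ and $L\to\infty$,*

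$$\begin{aligned}B(L,K,\epsilon)&=s\log_2\log L+O(1),\\ B_{\rm NB}(L,K,\epsilon)&=\log_2\log L+O(1),\\ B_{\rm TAN}(L,K,\epsilon)&\ge\tfrac s2\log_2\log L-O(1).\end{aligned}$$

The upper bounds are Theorems 3 and 5. They use formats that depend only on $L$, $K$ and $\epsilon$. The lower bounds are Theorems 6 and 7.

### B. On the Margin of Generative Parameters

Call a network *regular* if, in each row, the probabilities are either all positive or all zero. Rows of the second kind are never used. For $c\ne c'$ and $\mathrm P(\mathbf x)>0$, put $\ell_i=w^i(\mathbf x)(c)-w^i(\mathbf x)(c')$ and

$$S=\sum_i\ell_i,\qquad V=\sum_i\ell_i^2,\qquad\Psi=\sum_i\log\cosh(\ell_i/2).$$

Here $S$ is the log margin, and rounding with relative precision $\delta$ causes errors of order $\delta\sqrt V$. The next lemma implies that $\sqrt V$ rarely exceeds the margin of the true class by much. It rests on averaging two sequential models, a device related to Hellinger processes [12].

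**Lemma 1.** *In a regular network, $V\le4\Psi(\Psi+2)$ and*

$$\sum_{c\ne c'}\sum_{\mathbf x}\sqrt{\mathrm P(c,\mathbf x)\mathrm P(c',\mathbf x)}\;e^{\Psi}=K-1,\tag{2}$$

*where the outer sum is over ordered pairs. Both statements remain true if the $\ell_i$ are replaced by their sums over the parts of a partition of $\{0,\dots,L\}$ into intervals.*

*Proof:* For $\theta,\theta'>0$,

$$\sqrt{\theta\theta'}\cosh\big(\tfrac12\log(\theta/\theta')\big)=(\theta+\theta')/2.$$

The summand in (2) is therefore a product of averaged conditional probabilities. Summing out $x_L,\dots,x_1$ leaves $(\mathrm P(c)+\mathrm P(c'))/2$, and these numbers add up to $K-1$. For a partition, apply the same argument to the conditional distributions of its parts.

Comparing derivatives gives $\log\cosh y\ge\sqrt{1+y^2}-1$. With $\psi_i=\log\cosh(\ell_i/2)$, this yields $\ell_i^2\le4\psi_i(\psi_i+2)\le4\psi_i(\Psi+2)$. Sum over $i$. ∎

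### C. Dimension-Free Bound

A random vector $\hat w$ is a *$(\delta,q)$-rounding* of $w\in\mathbb R^K$ if, for all $c,c'$, the difference $\hat w(c)-\hat w(c')$ has mean $w(c)-w(c')$ and lies in a fixed interval of length $\max\{\delta|w(c)-w(c')|,q\}$.

**Theorem 2** (Dimension-Free Bound). *Replace the rows of a regular network by independent $(\delta,q)$-roundings, where $\delta\le1/8$. Let $\hat{\mathrm P}(c\mid\mathbf x)$ be proportional to the exponential of the resulting score. Then*

$$\mathbb E\,\mathrm{KL}\big(\mathrm P(\cdot\mid\mathbf X)\,\|\,\hat{\mathrm P}(\cdot\mid\mathbf X)\big)\le\frac{(K-1)\delta^2}2+\frac{(L+1)q^2}8.\tag{3}$$

*The expected loss is at most $\sqrt{(K-1)\delta^2+(L+1)q^2/4}$.*

The number of features enters only through $q$, and in floating-point formats a small $q$ is cheap. For example, take two classes, up to $10^6$ features, and log ratios bounded by $30$. Storing these ratios in the 8-bit format $\Phi(3,14,2^{-13})$ makes (3) smaller than $0.01$, for every structure.

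*Proof of Theorem 2:* Fix $\mathbf x$ and $c\ne c'$. Let $N_i$ be the error that table $i$ contributes to the score of $c'$ minus the score of $c$. These errors are independent and centered.

If $\delta|\ell_i|\le q$, Hoeffding's lemma gives $\log\mathbb Ee^{N_i}\le q^2/8$. Otherwise it gives the bound $\delta^2\ell_i^2/8$. In that case also $|N_i|\le\delta|\ell_i|$, so convexity gives

$$\log\mathbb Ee^{N_i}\le\log\cosh(\delta\ell_i)\le\tfrac14\log\cosh(\ell_i/2).$$

Hence $N_{cc'}=\sum_iN_i$ satisfies $\log\mathbb Ee^{N_{cc'}}\le(L+1)q^2/8+\Lambda$, where $\Lambda=\min\{\delta^2V/8,\Psi/4\}$. By Lemma 1 and the inequality $\Psi(\Psi+2)\le2e^{3\Psi/4}$,

$$e^\Lambda-1\le\Lambda e^\Lambda\le\tfrac12\delta^2\Psi(\Psi+2)e^{\Psi/4}\le\delta^2e^\Psi.$$

Write $p_c=\mathrm P(c\mid\mathbf x)$ and $N_{cc}=0$. The divergence at $\mathbf x$ equals $\sum_cp_c\log\sum_{c'}p_{c'}e^{N_{cc'}}$. By Jensen's inequality, its mean is at most

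$$\log\sum_{c,c'}p_cp_{c'}\mathbb Ee^{N_{cc'}}\le\frac{(L+1)q^2}8+\delta^2\sum_{c\ne c'}p_cp_{c'}e^\Psi.$$

Now use $p_cp_{c'}\le\frac12\sqrt{p_cp_{c'}}$, average over $\mathbf x$, and apply (2). This proves (3).

The loss at $\mathbf x$ is at most the $\ell_1$ distance between the two posteriors. The last claim thus follows from the inequalities of Pinsker and Jensen. ∎

### D. Selection of the Format

Theorem 2 asks for relative precision in *all* differences within a row. We obtain it from sums of floating-point numbers. Such sums were introduced to extend precision [13]. Here they serve to represent several unrelated scales at once. The merging rule below is the classical union by size, and a similar halving argument underlies the succinct tree codes of [14].

**Lemma 2.** *Let all differences of entries of $w\in\mathbb R^K$ lie in the range of $\Phi=\Phi(m,r,q)$. Then $w$ has a $((K-1)^22^{-m},(K-1)q)$-rounding whose entries are sums of $s$ elements of $\Phi$. It is specified by a rooted tree on the classes and $K-1$ elements of $\Phi$.*

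*Proof:* Sort the entries, and start with $K$ one-vertex trees. Process the gaps between consecutive entries in increasing order of length. At each gap, join the two adjacent trees by making the root of the smaller one a child of the root of the larger one. The depth of a vertex increases only when the size of its tree at least doubles. So the final depth is at most $s$.

On every edge, round the difference between child and parent stochastically to $\Phi$. Let $\hat w(c)$ be the sum along the path from the root to $c$. All differences are then unbiased.

Suppose that $c$ and $c'$ were first joined at a gap of length $\gamma$. Then $\gamma\le|w(c)-w(c')|$, and the tree formed at that step spans an interval of length at most $(K-1)\gamma$. The path from $c$ to $c'$ stays in this tree and has at most $K-1$ edges. The error on each edge ranges over an interval of length at most $\max\{2^{-m}(K-1)\gamma,q\}$. Adding these lengths proves the claim. ∎

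**Theorem 3** (Universal Format). *For $0<\epsilon\le1/2$ there is a floating-point format $\Phi$ with*

$$\log_2|\Phi|\le\log_2\log(KL/\epsilon)+\log_2(K^{5/2}/\epsilon)+O(1)$$

*such that every network has a parameter set of loss at most $\epsilon$ whose entries are sums of $s$ elements of $\Phi$. The constant is absolute.*

These sums form a format with at most $|\Phi|^s$ elements. For $K\le3$ it is $\Phi$ itself. If a row may be decoded as a whole, one can instead store the tree of Lemma 2, using $\log_2|\Phi|+\log_2K$ bits per parameter.

*Proof of Theorem 3:* Put $\gamma=\epsilon/(4(L+1))$. In each row, replace every probability by $1-\gamma$ times itself plus $\gamma$ times the average probability of the row. This gives a regular network whose log ratios are at most $\log(K/\gamma)$. Coupling the two networks node by node shows that their total variation distance is at most $\epsilon/4$. It therefore suffices to achieve loss $\epsilon/2$ for the new network.

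Apply Lemma 2 with $m=\lceil\log_2(3K^{5/2}/\epsilon)\rceil$ and $q=\epsilon/(2K\sqrt{L+1})$. A range $r=O(\log(KL/\epsilon))$ is sufficient. The relative precision is at most $\epsilon/(3\sqrt K)\le1/8$. By Theorem 2 the expected loss is at most $\epsilon\sqrt{1/9+1/16}<\epsilon/2$, so some outcome of the rounding is suitable. ∎

### E. Reduced Precision Summation

In [2], a further $\log_2(L+1)$ bits are reserved for the sums. These can be avoided too. Place the selected rows in topological order at the leaves of a binary tree of height $h=\lceil\log_2(L+1)\rceil$, and pad with zero rows. Add towards the root. At every vertex, including the leaves, apply a $(\delta,q)$-rounding with fresh randomness.

**Theorem 4** (Summation Bound). *For a regular network and $(h+1)\delta^2\le1$, this procedure has expected loss at most $3(K-1)\sqrt{(h+1)\delta^2+(L+1)q^2}$.*

After the smoothing in the previous proof, all intermediate values are polynomially bounded in $L$. So, by Lemma 2, every stored or computed vector needs only $O(\log\log L)$ bits for fixed $K$ and $\epsilon$.

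*Proof of Theorem 4:* Fix $\mathbf x,c,c'$. Let $V_k,\Psi_k$ be the quantities of Lemma 1 for the partition defined by the vertices of height $k$. Let $v_k$ be the sum of the variances of the differences computed at these vertices, and put $v_{-1}=0$. The computed differences are unbiased, and disjoint subtrees are independent. Therefore

$$v_k\le(1+\delta^2/4)v_{k-1}+(\delta^2V_k+2^{h-k}q^2)/4,$$

which gives $v_h\le\frac13\big(\delta^2\sum_kV_k+4(L+1)q^2\big)$.

If $S>0$, then $c'$ is preferred to $c$ with probability at most $\sqrt{v_h}/S$, at a cost of $\mathrm P(c,\mathbf x)(1-e^{-S})$. The expected loss is thus at most

$$\sum_{c\ne c'}\ \sum_{\mathbf x:S>0}\mathrm P(c,\mathbf x)\frac{\sqrt{v_h}}{\max\{1,S\}}.\tag{4}$$

Put $t=\Psi_k-S/2$. Lemma 1 gives $\sqrt{V_k}\le S+2+2t$, and hence

$$V_k/\max\{1,S\}^2\le(3+2\max\{t,0\})^2\le10(1+e^t).$$

The weights $\mathrm P(c,\mathbf x)$ in (4) sum to at most $K-1$. By (2), so do the weights $\mathrm P(c,\mathbf x)e^t$. The Cauchy–Schwarz inequality applied to (4) completes the proof. ∎

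### F. Naive Bayes Structures

**Theorem 5** (NB Bound). *For all $K$ and $\epsilon>0$ there is $m$ such that every NB network has a parameter set of loss at most $\epsilon$ in $\Phi(m,\,2m+\lceil\log_2L\rceil,\,2^{-m}/\sqrt L)$.*

The parameters constructed here are not rounded log probabilities. They keep the log odds between similar classes, and separate dissimilar classes by linear tests with small weights.

*Proof:* Suppose that there is a counterexample for every $m$. Asymptotic notation refers to $m\to\infty$, and we pass to subsequences freely.

Let $\theta_c$ be the vector of all $\mathrm P(X_i=j\mid c)$, indexed by $(i,j)$, and put $H(c,c')=\|\sqrt{\theta_c}-\sqrt{\theta_{c'}}\|_2$. For a vector $u$, write $u(\mathbf X)=\sum_iu(i,X_i)$. Under class $c$, this sum has mean $\langle u,\theta_c\rangle$ and variance at most $\|u\|_c^2:=\langle u^2,\theta_c\rangle$. Moreover,

$$\|u\|_c\le\|u\|_{c'}+\|u\|_\infty H(c,c'),\qquad|\langle u,\theta_c\rangle|\le\sqrt L\,\|u\|_c.\tag{5}$$

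*a) Groups of classes:* We may assume that each $H(c,c')$ is bounded or tends to infinity. Bounded distance partitions the classes into groups. Mix each $\theta_c$, with weight $\gamma$, with the average of its group. Mix the prior with the uniform prior in the same way. The squared Hellinger distance is convex and subadditive over products, so the network moves by $O(\sqrt\gamma)$ in total variation. Fix $\gamma$ so that this is at most $\epsilon/4$. It remains to achieve loss $\epsilon/2$ for the new network. Its groups are the same, and its log priors and its log ratios within groups are bounded.

*b) Scores within a group:* Let $u_c=\log(\theta_c/\max_a\theta_a)$, where $a$ ranges over the group of $c$, and set $u_c=0$ where the maximum vanishes. Then $u_c\le0$, $\|u_c\|_\infty=O(1)$ and $\|u_c\|_c=O(1)$. With a fixed representative $b$ of the group, define

$$\varphi_c=\log\mathrm P(c)+u_c(\mathbf X)-\langle u_b,\theta_b\rangle.$$

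Within a group these scores give the exact log odds. Under class $c$, the mean of $\varphi_c$ is

$$\log\mathrm P(c)+\langle u_c-u_b,\theta_c\rangle+\langle u_b,\theta_c-\theta_b\rangle=O(1).$$

Indeed, the middle term is a sum of divergences with bounded ratios, hence $O(H(c,b)^2)$. The last term is at most $(\|u_b\|_b+\|u_b\|_c)H(c,b)$ in absolute value.

For any $c'$, the sign of $u_{c'}$ gives $\langle u_{c'},\theta_c-\theta_{c'}\rangle\le2\|u_{c'}\|_{c'}H(c,c')$. By (5) and Chebyshev's inequality, there is thus a constant $M>0$ with the following property. Under class $c$, with probability at least $1-\epsilon/4$, all $c'$ outside its group satisfy $\varphi_{c'}-\varphi_c\le MH(c,c')$.

*c) Separating the groups:* Partition the indices $(i,j)$ into at most $K!$ parts according to the order of the $K$ probabilities. Consider a part and two classes $a,b$ that are adjacent in its order, with $\theta_a\ge\theta_b$. Let $h$ be the distance $H(a,b)$ restricted to this part. We may assume that $h$ is bounded or tends to infinity. In the second case we speak of a *cut*. A cut divides the classes into an upper and a lower side, and it splits no group.

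For each cut, define

$$t=\frac{\sqrt{\theta_a}-\sqrt{\theta_b}}{h(\sqrt{\theta_a}+\sqrt{\theta_b})}\ \text{ on the part},\qquad\Delta=t(\mathbf X)-\tfrac12\langle t,\theta_a+\theta_b\rangle,$$

with $t=0$ elsewhere and $0/0=0$. Then $0\le t\le1/h$, $\|t\|_a\le1$ and $\langle t,\theta_a-\theta_b\rangle=h$. Under a lower class $c$, the mean of $\Delta$ is at most $-h/2$ and $\|t\|_c\le1$. Under an upper class, $\Delta$ has mean $\mu\ge h/2$ and variance at most $1+\mu/h$. So with probability $1-o(1)$, the sign of $\Delta$ indicates the side of the true class and $|\Delta|\ge h/4$.

For each cut, subtract $8K\cdot K!\,M\Delta$ from the scores of all lower classes. Differences within groups do not change. By the triangle inequality, classes $c,c'$ in different groups are separated by some cut with $h\ge H(c,c')/(K\cdot K!)$. Hence, with probability at least $1-\epsilon/4-o(1)$, the true class $c$ beats every $c'$ outside its group by at least $MH(c,c')$.

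*d) Rounding:* By (5), the centering constants in each score total $O(\sqrt L)$. Spread them evenly over the $L$ feature tables, and keep $\log\mathrm P(c)$ in table $0$. The resulting feature parameters $\hat w_{c'}$ of class $c'$ satisfy $\|\hat w_{c'}\|_\infty=O(1)$ and $\|\hat w_{c'}\|_{c'}=O(1)$. So $\|\hat w_{c'}\|_c=O(1+H(c,c'))$.

Round all entries stochastically and independently. Under class $c$, the score of $c'$ then has root mean square error $O(2^{-m}(1+H(c,c')))$. This is $o(1)$ within the true group and $o(H(c,c'))$ outside it. The expected CR is therefore at most $\epsilon/4+o(1)$ below that of a Bayes classifier which is told the group. This is a contradiction. ∎

## IV. Lower Bounds on the Bit-Width

The bounds in this section hold for arbitrary parameter sets whose entries are added exactly. Classes that a construction does not use receive prior zero, and $K$ denotes the number of classes in use.

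### A. What a Small Loss Reveals

We use Esseen's form of the Kolmogorov–Rogozin inequality [15]. Let $D_i$ be independent random variables with independent copies $\tilde D_i$. Then any interval of length $\lambda>0$ contains $\sum_iD_i$ with probability at most

$$A_0\Big(\sum_i\mathbb E\min\{1,(D_i-\tilde D_i)^2/\lambda^2\}\Big)^{-1/2},\tag{6}$$

where $A_0$ is an absolute constant.

**Lemma 3.** *There is an absolute constant $A\ge1$, and for every $\alpha>0$ there are $\kappa,\eta,\tau\in(0,1)$, such that the following holds. Let $\omega_i$ be independent, and let $\ell_i=\ell_i(\omega_i)$ satisfy*

$$\mathbb Ee^{-\ell_i}=1,\qquad|\ell_i|\le\tau,\qquad\tfrac18\le\sum_i\mathbb E\ell_i^2\le4.\tag{7}$$

*Put $S=\sum_i\ell_i$ and $D=\sum_iD_i(\omega_i)$, for arbitrary real functions $D_i$. Suppose that there are $t_0,t_1$ with*

$$\mathrm P\big(|S+k|>\tfrac13,\ \mathbf 1(D+t_k>0)\ne\mathbf 1(S+k>0)\big)\le\eta,\qquad k=0,1.\tag{8}$$

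*Then $\lambda=t_1-t_0>0$. Furthermore, extend the $\omega_i$ in any way to independent pairs $(\omega_i,\omega_i')$, each of which is exchangeable. Then $a_i=D_i(\omega_i)-D_i(\omega_i')$ and $b_i=\ell_i(\omega_i)-\ell_i(\omega_i')$ satisfy*

$$\sum_i\mathbb E\min\{1,a_i^2/\lambda^2\}\le A,\qquad\sum_i\mathbb E\big[b_i^2\,\mathbf 1(|a_i|<\kappa\lambda|b_i|)\big]\le\alpha.\tag{9}$$

*Proof:* We have $\mathbb E\ell_i=\mathbb E[e^{-\ell_i}-1+\ell_i]\in[0,\mathbb E\ell_i^2]$. For small $\tau$, the sum $S$ thus has mean in $[0,4]$ and variance in $[1/10,4]$. By the Berry–Esseen theorem, $\mathrm P(-\frac23<S<-\frac13)$ exceeds a positive absolute constant. For small $\eta$, by (8), the same is true of $\mathrm P(-t_1<D\le-t_0)$. Hence $\lambda>0$, and (6) gives the first inequality for independent copies. For a general pair, compare both members with a third, independent copy. This costs a factor of at most four.

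Suppose that the second inequality fails. Let $\omega_i''=\omega_i'$ if $|a_i|<\kappa\lambda|b_i|$, and $\omega_i''=\omega_i$ otherwise. This condition is symmetric, so $(\omega_i,\omega_i'')$ is exchangeable. Let $S'',D''$ be the corresponding sums.

The quantity $\Sigma=\sum_i(\ell_i(\omega_i)-\ell_i(\omega_i''))^2$ has mean greater than $\alpha$ and variance at most $4\tau^2\mathbb E\Sigma$. Also $\mathbb E(S+S'')^2\le80$. For small $\tau$, we therefore have both $\Sigma\ge\alpha/2$ and $|S+S''|\le18$ with probability at least $1/2$.

This event depends only on the unordered pairs $\{\omega_i,\omega_i''\}$. Given these pairs, $S-S''$ is a sum with independent uniform signs, variance $\Sigma$ and terms bounded by $2\tau$. For small $\tau$, the Berry–Esseen theorem shows that on this event $S-S''>21$ with conditional probability at least $2p$, where $p>0$ depends only on $\alpha$.

So with probability at least $p$ we have $S>3/2$ and $S''<-3/2$. By (8), $\mathrm P(D-D''>\lambda)\ge p-2\eta$. On the other hand, $D-D''$ is a sum of independent centered terms, and

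$$\mathbb E(D-D'')^2\le\kappa^2\lambda^2\sum_i\mathbb Eb_i^2\le16\kappa^2\lambda^2.$$

This is a contradiction once $16\kappa^2+2\eta<p$. ∎

We obtain (8) from a *reference feature* $Y$ without feature parents. Its values are the classes and an extra symbol $*$, and

$$\mathrm P(Y=y\mid c)=e^{\mathbf 1(y=c)}/(K+e).$$

Let $f_y$ be the row that the parameter set assigns to $Y=y$.

Suppose that the class is known to be $c$ or $c'$, with equal probability. Suppose also that the observations are $Y$ and the $\omega_i$, that they are independent given the class, and that $\ell_i$ is the log likelihood ratio of $\omega_i$ for $c$ against $c'$. Let the score difference be $D+f_Y(c)-f_Y(c')$. Tie-breaking can be absorbed into $D$ as a tiny constant. Deciding by the sign of this difference is at least as accurate as the full classifier.

The log odds equal $S+1$ if $Y=c$, and $S$ if $Y=y\notin\{c,c'\}$. Deviating from the Bayes decision on an observation whose log odds exceed $1/3$ in absolute value costs at least $1/8$ of its probability under $c$. Hence, if

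$$\text{loss}\le\eta/(8(K+3)),\tag{10}$$

then (8) holds under class $c$ for every $y\notin\{c,c'\}$, with $\lambda$ equal to

$$\lambda_{c,c',y}=f_c(c)-f_c(c')-f_y(c)+f_y(c').\tag{11}$$

### B. Naive Bayes Structures

**Theorem 6** (NB Lower Bound). *For every $0<\beta\le1/8$ there is $\epsilon>0$ with the following properties. To achieve loss $\epsilon$ on two-class NB networks with $L$ features of at most three values, one needs in the worst case*

1. *$\log_2\log L-O(1)$ bits per parameter in any format;*
2. *$\frac12\log_2L-O(1)$ bits per parameter in a fixed-point format;*
3. *$(1-\beta)L\log_2\log L-O(L)$ bits in total, in any binary encoding of parameter sets.*

Item 2 parallels the weight bound in [6]. Item 3 shows that even variable-length codes cannot improve the order $\log\log L$. As in [9], the construction spreads the information evenly over many scales.

*Proof:* Take $\kappa,\eta,\tau$ from Lemma 3 with $\alpha=\beta/8$, and $\epsilon$ from (10). Put $M=\sqrt{2A/\beta}$ and $\rho=2M/\kappa$, and fix $R>\max\{\rho^2,1/\tau\}$. Let $n=L-1$ and $G=\lfloor\frac12\log_R(n/4)\rfloor$.

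For $\mathbf j\in\{1,\dots,G\}^n$, put $\sigma_i=R^{-j_i}$ and $p_i=1/(n\sigma_i^2)\le1/4$. The network consists of $Y$ and $n$ binary features. The two classes are equally likely, and

$$\mathrm P(X_i=1\mid c)=p_i(1+\sigma_i),\qquad\mathrm P(X_i=1\mid c')=p_i.$$

Then $\ell_i(1)\in[\sigma_i/2,\sigma_i]$ and $\ell_i(0)\in[-2p_i\sigma_i,0]$, so (7) holds.

Let $v_i=D_i(1)-D_i(0)$, which is a signed sum of four parameters. Two independent copies of $X_i$ differ with probability at least $p_i$. So an index with $|v_i|>M\lambda\sigma_i$ contributes at least $M^2/n$ to the first sum in (9). An index with $|v_i|<\kappa\lambda\sigma_i/2$ contributes at least $1/(4n)$ to the second. All but $\beta n$ indices are therefore *good*, meaning that

$$\kappa\lambda\sigma_i/2\le|v_i|\le M\lambda\sigma_i.$$

For item 1, let each value occur at least $n/(2G)$ times in $\mathbf j$. There are then $k\ge3G/4$ good indices with distinct $j_i$. Their $|v_i|$ differ successively by factors greater than two, so these $v_i$ have $2^k$ distinct subset sums. Each subset sum is an integer combination of the $N=|F|$ elements of the format, with coefficients of $\ell_1$ norm at most $4k$. Thus $2^k\le2^N\binom{4k+N}N$, which implies $N\ge k/8$.

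For item 2, let $\lfloor n/2\rfloor$ of the $j_i$ equal $1$ and the others equal $G$. Two nonzero $|v_i|$ then have ratio at least $R^{G-1}/\rho=\Omega(\sqrt L)$. In a fixed-point format this ratio is at most $4|F|$.

For item 3, fix a parameter set. Since $R>\rho^2$, the ratio $|v_i/v_{i'}|$ determines $j_i-j_{i'}$ for good $i,i'$. So this parameter set serves at most $2^nG^{1+\beta n}$ of the $G^n$ networks. Take logarithms. ∎

### C. Counting Shapes

Identify the classes with $\{0,1\}^s$, and let $R$ be a large integer. A *shape* is a set $J=\{j_1<\dots<j_s\}\subseteq\{1,\dots,G\}$. Put $\sigma_J(c,c')=R^{-j_l}$, where $l$ is the first coordinate in which $c$ and $c'$ differ. For $\Gamma\ge1$, a vector $v\in\mathbb R^K$ is a *$\Gamma$-copy* of $J$ if

$$\sigma_J(c,c')/\Gamma\le|v(c)-v(c')|\le\Gamma\sigma_J(c,c')\qquad\text{for all }c\ne c'.$$

The recursion in the next proof is that of Pajor's lemma [16]. Related counts appear in the theory of universal trees [17] and of leveled tree dimension [18].

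**Lemma 4.** *If $\sqrt R\ge\Gamma K^2$ and $\mathcal A\subset\mathbb R$ is finite, then at most $2|\mathcal A|$ shapes have a $\Gamma$-copy with entries in $\mathcal A$.*

*Proof:* Fix one copy of each such shape. For $j=0,\dots,G$, partition the line into nested half-open intervals of length $R^{-j-1/2}$, called level $j$. Apply a common uniform random shift. If $\sigma_J(c,c')=R^{-j}$, then $v(c)$ and $v(c')$ are always separated at level $j$. They are separated at level $j-1$ with probability at most $\Gamma/\sqrt R\le K^{-2}$. For some shift, at least half of the copies therefore have no such early separation. Call them *clean*.

Assign a family of sets to each interval. At level $G$, the family is $\{\emptyset\}$ if the interval meets $\mathcal A$, and is empty otherwise. At level $j-1$, it contains every set that belongs to the family of at least one child. It also contains $\{j\}\cup J'$ for every $J'$ that belongs to the families of at least two children. The size of a family is at most the sum of the sizes at its children. So the families at level $0$ contain at most $|\mathcal A|$ sets in total.

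In a clean copy, the entries with a given prefix $(c_1,\dots,c_{l-1})$ lie in one interval of level $j_l-1$. The two values of $c_l$ lead to different children of that interval. By downward induction on $l$, its family contains $\{j_l,\dots,j_s\}$. Thus every shape with a clean copy occurs at level $0$. ∎

### D. General Structures

**Theorem 7** (Format Lower Bound). *For every $K\ge2$ there is $\epsilon>0$ such that, for all large $L$, some network with at most two feature parents per node requires $|F|=\Omega((\log L)^s)$ for loss $\epsilon$. Some TAN network requires $|F|=\Omega((\log L)^{s/2})$. Both networks have tables of size polynomial in $L$.*

We will force the format to contain copies of many shapes. The obstacle is that an optimized classifier may add an offset to the rows of one table and cancel it in other tables. We therefore hide the shape in an inner product of two parents, which no other table sees together. For this we use Lindsey's lemma [19]: for $\mathcal U,\mathcal W\subseteq\mathrm{GF}(2)^d$,

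$$\Big|\sum_{\xi\in\mathcal U,\,\zeta\in\mathcal W}(-1)^{\xi^\top\zeta}\Big|\le\sqrt{2^d|\mathcal U||\mathcal W|}.\tag{12}$$

*Proof of Theorem 7:* We use $K=2^s$ classes. The constants are chosen in the following order, and depend only on $K$. Choose $M\ge1$ and $\alpha>0$ with $36K^3(A/M^2+4\alpha)\le1/8$. Take $\kappa,\eta,\tau$ from Lemma 3, and put $\rho=2M/\kappa$ and $\Gamma=4\rho^4$. Fix an integer $R\ge\max\{\Gamma^2K^4,2/\tau\}$.

Let $G$ be the largest integer such that $n=R^{2G}$ satisfies $3n+2\le L$. Then $G=\Theta(\log L)$. Put $N=G^s$. We may assume $|F|\le N$.

*a) The network:* Let $Q$ be the least power of two greater than $G^s$. Give the shapes distinct nonzero labels $z_J\in\mathrm{GF}(Q)$. Put $d=\lceil2K^3\log_2N\rceil+10$ and $\mu_J(c)=\sum_lc_lR^{-j_l}$. Besides $Y$, the network has the following features.

- The *mode* $Z=(\{c,c'\},J,T,I)$. The pair of classes, the shape and the matrix $T\in\mathrm{GL}_d(\mathrm{GF}(Q))$ are uniform and independent. With $\sigma=\sigma_J(c,c')$, divide $\{1,\dots,n\}$ into consecutive blocks of size $\sigma^{-2}$, and let $I$ be a uniform block. Given $Z$, the class is uniform on $\{c,c'\}$. This defines the joint distribution of $C$ and $Z$.
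- Children $U_i,W_i$ of $Z$, for $1\le i\le n$. For $i\notin I$ both are zero. For $i\in I$,
$$U_i=T\xi_i,\qquad W_i=z_JT^{-\top}\zeta_i,$$
where $\xi_i,\zeta_i$ are independent uniform nonzero vectors in $\mathrm{GF}(2)^d$. Note that $U_i^\top W_i=z_J\,\xi_i^\top\zeta_i\in\{0,z_J\}$.
- A child $X_i\in\{\pm1\}$ of $U_i$ and $W_i$. It equals $1$ if $U_i=0$. Otherwise its mean is $\mu_J(C)$ if $U_i^\top W_i$ is the label of a shape $J$, and zero if it is not a label.

Since $Q^{d^2}=L^{o(1)}$, all tables have polynomial size.

Given the mode, the remaining random observations are $Y$ and $\omega_i=(\xi_i,\zeta_i,X_i)$ for $i\in I$. If $\xi_i^\top\zeta_i=0$, then $\ell_i=0$. Otherwise, which has probability between $1/2$ and $2/3$, we have $\sigma/2\le|\ell_i|\le2\sigma$. Hence (7) holds under either class.

Fix a parameter set in $F$ of loss at most $\epsilon$. Call a mode *good* if its conditional loss satisfies (10). By Markov's inequality we can choose $\epsilon$, depending only on $K$, so that for each pair of classes the mode is good with conditional probability at least $1-1/(8K^2)$.

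*b) Removing the other tables:* Fix $i,J,T$. For each pair of classes, exactly one mode with these $J,T$ has $i\in I$. Color $\xi$ by the list of rows that the table of $U_i$ assigns to $T\xi$ in these modes. Color $\zeta$ in the same way, using the table of $W_i$. A *cell* is a product of two color classes. There are at most $N^{2K^3}\le2^{d-10}$ cells.

Call a cell *balanced* if at least a third of its pairs have inner product $1$. By (12), an unbalanced cell has fewer than $9\cdot2^d$ pairs. There are at least $2^{2d}/4$ orthogonal pairs of nonzero vectors. So less than $1/8$ of them lie in unbalanced cells.

We apply Lemma 3 to the exchangeable pair obtained by drawing $\omega_i'$ independently of $\omega_i$, given the cell. The contributions of $U_i$ and $W_i$ then cancel in $a_i$. In a good mode, (9) and $|I|=\sigma^{-2}$ give

$$\frac1{|I|}\sum_{i\in I}\mathrm P\Big(|b_i|\ge\frac\sigma2,\ |a_i|\notin\Big[\frac{\kappa\lambda\sigma}2,M\lambda\sigma\Big]\Big)\le\frac A{M^2}+4\alpha.\tag{13}$$

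Here the probability is taken under class $c$, and $\lambda=\lambda_{c,c',y}$.

*c) Comparing two rows:* Draw $i,J,T$ and an orthogonal pair $(\xi,\zeta)$ of nonzero vectors, all uniformly and independently. If the cell is balanced, draw $(\xi',\zeta')$ uniformly among its pairs with inner product $1$. Let $g$ and $g'$ be the rows for $X_i=1$ at the parent values $(T\xi,z_JT^{-\top}\zeta)$ and $(T\xi',z_JT^{-\top}\zeta')$. Put $v=g'-g$.

For fixed $i,J,T$, the probability of an outcome is at most $36$ times the probability of $\omega_i=(\xi,\zeta,1)$, $\omega_i'=(\xi',\zeta',1)$ in step b). A factor $3$ comes from each of the two conditions on the inner product, and a factor $2$ from each of the two values of $X_i$. At such an outcome, $|b_i|\ge\sigma/2$ and $|a_i|=|v(c)-v(c')|$.

Apply (13) to the fewer than $K^3$ triples $(c,c',y)$ with $c\ne c'$ and $y\notin\{c,c'\}$. Unbalanced cells, modes that are not good, and the events in (13) each account for probability at most $1/8$. So with probability at least $1/2$, all triples satisfy

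$$0<\tfrac12\kappa\lambda_{c,c',y}\,\sigma_J(c,c')\le|v(c)-v(c')|\le M\lambda_{c,c',y}\,\sigma_J(c,c').\tag{14}$$

*d) A common scale:* The numbers (11) depend only on the table of $Y$. By (14) they are positive, and those belonging to the same unordered pair differ by a factor of at most $\rho$. For three distinct classes, (11) gives the identity

$$\lambda_{c,c'',c'}+\lambda_{c',c'',c}=\lambda_{c,c',*}+\lambda_{c',c,*}.$$

So the largest number for $\{c,c''\}$ is at most $2\rho$ times the largest for $\{c,c'\}$. Any two pairs are linked by at most two such steps. All numbers (11) are therefore within a factor $4\rho^3$ of a fixed one of them, say $\lambda$. Whenever (14) holds, $v/\lambda$ is a $\Gamma$-copy of $J$.

*e) A common offset:* The maps $(u,w)\mapsto(Tu,T^{-\top}w)$ act transitively on orthogonal pairs of nonzero vectors in $\mathrm{GF}(Q)^d$. To see this, let the first $d-1$ columns of $T$ be a basis of $w^\perp$ that starts with $u$, and let the last column have inner product $1$ with $w$. This $T$ sends the pair formed by the first and last unit vectors to $(u,w)$.

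Consequently, $(T\xi,z_JT^{-\top}\zeta)$ is uniform on these pairs for every $J$. So $g$ *is independent of $J$*. Fix a value of $g$ given which (14) has probability at least $1/2$. Given this value, $J$ is still uniform. We conclude:

$$\text{for at least half of all shapes }J,\text{ some }g'\in F^K\text{ makes }(g'-g)/\lambda\text{ a }\Gamma\text{-copy of }J.\tag{15}$$

Lemma 4 with $\mathcal A=\bigcup_c(F-g(c))/\lambda$ now gives

$$|F|\ge\frac1{4K}\binom Gs=\Omega((\log L)^s).$$

*f) TAN structures:* Merge $U_i$ and $W_i$ into one feature. In step b), keep $(\xi_i,\zeta_i)$ and redraw only $X_i$. In step c), draw a single uniform pair with inner product $1$, and let $v$ be the difference of the rows for $X_i=1$ and $X_i=-1$. The factor $36$ and the bound $|b_i|\ge\sigma/2$ remain valid, and step d) is unchanged. At least half of the shapes thus have a $\Gamma$-copy with entries in $(F-F)/\lambda$. Lemma 4 gives $|F|^2\ge\frac14\binom Gs$. ∎

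This completes the proof of Theorem 1.

### E. Floating-Point Formats

**Corollary 1** (Four Classes). *There is $\epsilon>0$ such that, for $K\ge4$, floating-point parameter sets of loss at most $\epsilon$ need $\Omega(\log L)$ bits in the worst case.*

*Proof:* Let $F=\Phi(m,r,q)$. We may assume $|F|\le L$. Repeat steps a) to e) with $s=2$ and $N=L$. This only enlarges the alphabets, and (15) still holds. Rescale $q$ so that $\lambda=1$.

If a signed sum of four elements of $F$ has absolute value $t>0$, then one of its terms has absolute value in $[t/8,2^{m+2}t]$. Indeed, the larger terms are all multiples of one number exceeding $2t$, and the smaller terms contribute less than $t/2$.

Put $\Lambda=2^{m+5}\Gamma^2$. Discard the shapes with $R^{j_2-j_1}\le\Lambda$. Also discard those for which $R^{-j_1}$ or $R^{-j_2}$ is within a factor $\Lambda$ of some $|g(c)|$ or $|g(c)-g(c')|$. This removes $O((m+1)G)$ shapes.

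Suppose that a shape in (15) remains. Apply the observation above to the difference of the entries of $g'-g$ at the classes $00$ and $01$. The term it supplies cannot be an entry of $g$. So one of these two classes, say $c$, satisfies

$$|g'(c)|\le2^{m+2}\Gamma R^{-j_2}\le R^{-j_1}/(8\Gamma).$$

The same bound holds for some $c'\in\{10,11\}$. Since $g'-g$ is a $\Gamma$-copy, $|g(c)-g(c')|$ is then within a factor $2\Gamma$ of $R^{-j_1}$. This was excluded. Hence $\frac12\binom G2=O((m+1)G)$, and $m=\Omega(\log L)$. ∎

## V. Conclusion and Future Work

The worst-case bit-width of a BNC, optimized over formats and parameters, is $\lfloor\log_2K\rfloor\log_2\log L+O(1)$. The margin of the true class controls the effect of relative rounding errors, so only the exponent range has to grow with $L$. With dependent features, each doubling of the number of classes adds one more scale that a single parameter must be able to carry. NB structures avoid this cost.

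Three questions remain open. 1) For TAN structures, the leading constant is determined only within a factor of two. 2) The constants in the lower bounds and in Theorem 5 are large, and we have not determined the joint dependence on $K$ and $\epsilon$. The bounds in Theorems 2 to 4 are explicit. 3) Our guarantees assume that the network describes the data exactly or approximately. It would be useful to know which forms of misspecification still permit a doubly logarithmic bit-width.

## References

[1] N. Friedman, D. Geiger, and M. Goldszmidt, "Bayesian network classifiers," *Machine Learning*, vol. 29, pp. 131–163, 1997.

[2] S. Tschiatschek and F. Pernkopf, "On Bayesian network classifiers with reduced precision parameters," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 37, no. 4, 2015.

[3] S. Tschiatschek, P. Reinprecht, M. Mücke, and F. Pernkopf, "Bayesian network classifiers with reduced precision parameters," in *ECML/PKDD*, 2012, pp. 74–89.

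[4] S. Tschiatschek, K. Paul, and F. Pernkopf, "Integer Bayesian network classifiers," in *ECML/PKDD*, 2014.

[5] W. Roth, G. Schindler, H. Fröning, and F. Pernkopf, "On resource-efficient Bayesian network classifiers and deep neural networks," arXiv:2010.11773, 2020.

[6] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Computational Complexity*, vol. 16, 2007.

[7] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio, "Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces," arXiv:1206.0985, 2012.

[8] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Transactions on Information Theory*, vol. 67, 2021.

[9] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," arXiv:2206.02765, 2022.

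[10] D. Golovin, D. Sculley, H. B. McMahan, and M. Young, "Large-scale learning with less RAM via randomization," arXiv:1303.4664, 2013.

[11] E. Hallman and I. C. F. Ipsen, "Precision-aware deterministic and probabilistic error bounds for floating point summation," arXiv:2203.15928, 2022.

[12] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*. Springer, 1987.

[13] T. J. Dekker, "A floating-point technique for extending the available precision," *Numerische Mathematik*, vol. 18, pp. 224–242, 1971.

[14] M. Jurdziński and R. Lazić, "Succinct progress measures for solving parity games," in *LICS*, 2017.

[15] C.-G. Esseen, "On the concentration function of a sum of independent random variables," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 9, pp. 290–308, 1968.

[16] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

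[17] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys, "Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games," in *SODA*, 2019.

[18] R. Walker, "Tree dimension and the Sauer–Shelah dichotomy," arXiv:2203.12211, 2022.

[19] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM Journal on Computing*, vol. 17, no. 2, pp. 230–261, 1988.
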